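# Counting Pairs simplifies the Complexity Bounds of Polynomial Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Latorre, Chrysos and Cevher (2022) bounded the Rademacher complexity of norm-constrained Polynomial Nets of degree $k$ by $2\mu\lambda\sqrt{2k\log(d)/n}$. Their proof combines identities for structured matrix products with Massart's lemma. We give a three-paragraph proof that needs neither: we multiply out an even power and count the terms whose signs pair off. Apart from Jensen's inequality, no outside result is used. The argument covers the Coupled CP-Decomposition (CCP) and Nested Coupled CP-Decomposition (NCP) models, gives a smaller constant, and requires only $2\lceil k\log d\rceil$-wise independent signs. We also derive the accompanying Lipschitz bounds without computing a Jacobian.

## 1 Introduction

Polynomial Nets (PNs) replace the activation functions of a neural network by element-wise products. They have been applied to both image generation and recognition (Chrysos et al., 2020; 2025). Zhu et al. (2022) supplied generalization and robustness guarantees for the two standard parametrizations, CCP and NCP, and built a regularization scheme on them. Their main theorem says that, under a norm constraint on the weights, the Rademacher complexity does not depend on the width and grows at most like the square root of the degree.

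The existing proof has two layers. It first makes the network linear in a lifted input, using Khatri–Rao products and mixed product identities. It then cites Massart's lemma, which rests on an exponential moment estimate for sums of independent signs.

How much of this does the theorem need? Only two facts matter: there are $d^k$ ways to multiply $k$ input coordinates, and each such product lies in $[-1,1]$. The second fact turns the classical method of even moments, used for learning kernels by Cortes et al. (2009; 2010), into a plain count. This paper contributes the following.

**Rademacher Complexity Bounds.** We prove the main theorem of Zhu et al. (2022) from the definitions, for the same class and with a smaller constant (Theorem 1). The same proof handles the NCP model (Theorem 3).

**Lipschitz constant Bounds.** One inequality for a single monomial gives both $\ell_\infty$-Lipschitz bounds (Theorems 2 and 4). It also shows that the matrix norm in the complexity bound controls the Lipschitz constant directly.

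## 2 Complexity and Lipschitz constant bounds by multiplying out

**Notation.** We write $[d]=\{1,\dots,d\}$, and $z(a)$ and $U(r,a)$ for entries of vectors and matrices. Logarithms are natural. For a matrix, $\|U\|_q$ is the $\ell_q$-operator norm, so $\|U\|_\infty=\max_r\sum_a|U(r,a)|$. The element-wise and Kronecker products are $\circ$ and $\otimes$. The face-splitting product $A\bullet B$ has the entry $A(r,a)B(r,b)$ in row $r$ and column $(a,b)$. A word $w=(w_1,\dots,w_k)\in[d]^k$ determines the monomial
$$z^w:=z(w_1)\cdots z(w_k).$$

**Assumption on the input.** Except in Appendix E, inputs lie in $[-1,1]^d$, so $|z^w|\le1$. We take $d\ge2$. This is implicit in Zhu et al. (2022), where a constant coordinate is appended to the data, and their bound is false without it (Appendix C.1).

**Definition 1 (Empirical Rademacher Complexity).** For a sample $Z=\{z_1,\dots,z_n\}$, a class $\mathcal F$ of real functions, and independent uniform signs $\sigma_1,\dots,\sigma_n\in\{-1,1\}$, put
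$$\mathcal R_Z(\mathcal F):=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{j=1}^n\sigma_jf(z_j).$$

**Definition 2 (Lipschitz constant).** $\mathrm{Lip}_q(f)$ is the least $K$ such that $\|f(z)-f(y)\|_q\le K\|z-y\|_q$ whenever $\|z\|_q,\|y\|_q\le1$.

### 2.1 The CCP model

A CCP model of degree $k\ge 1$ has weights $U_1,\dots,U_k\in\mathbb R^{m\times d}$ and $C\in\mathbb R^{o\times m}$, and computes
$$f(z)=C\big((U_1z)\circ\cdots\circ(U_kz)\big).\tag{CCP}$$
For a single output we write $C=c^\top$. The matrix $W:=U_1\bullet\cdots\bullet U_k$ has, by definition, the entries $W(r,w)=\prod_{i=1}^kU_i(r,w_i)$.

Theorems 1–4 are numbered as in Zhu et al. (2022). In each, the last expression is their bound. The complete proof of Theorem 1 follows its statement, and Theorem 2 is proved in Appendix C.2.

**Theorem 1.** *Let $z_1,\dots,z_n\in[-1,1]^d$. Let $\mathcal F^k_{\rm CCP}$ consist of the single-output CCP models with $\|c\|_1\le\mu$ and $\|W\|_\infty\le\lambda$. Then*
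$$\mathcal R_Z(\mathcal F^k_{\rm CCP})\le\mu\lambda\sqrt{\frac{e\lceil k\log d\rceil}{n}}\le2\mu\lambda\sqrt{\frac{2k\log d}{n}}.$$

**Proof of Theorem 1.** Put $X_w=\sum_j\sigma_jz_j^w$ and $M=\max_{w\in[d]^k}|X_w|$. The product $\prod_i(U_iz)(r)$ multiplies out to $\sum_wW(r,w)z^w$. Hence every $f$ in the class satisfies
$$\sum_j\sigma_jf(z_j)=\sum_rc(r)\sum_wW(r,w)X_w\le\mu\lambda M.\tag{1}$$

Let $p=\lceil k\log d\rceil$ and multiply out $X_w^{2p}$. Each list $(j_1,\dots,j_{2p})\in[n]^{2p}$ contributes $\sigma_{j_1}\cdots\sigma_{j_{2p}}$ times a fixed number in $[-1,1]$. This term has mean zero unless every index occurs an even number of times. Any such list is obtained by splitting the $2p$ positions into pairs and giving each pair an index. There are $\frac{(2p)!}{2^pp!}=\prod_{i=1}^p\frac{p+i}{2}\le p^p$ splittings and $n^p$ choices of indices, so $\mathbb EX_w^{2p}\le(pn)^p$.

By Jensen's inequality and $d^k\le e^p$,
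$$(\mathbb EM)^{2p}\le\mathbb E\big[M^{2p}\big]\le\sum_w\mathbb EX_w^{2p}\le d^k(pn)^p\le(epn)^p.\tag{2}$$
Thus $\mathbb EM\le\sqrt{epn}$, and (1) gives the first bound. Since $k\log d>\frac12$, we have $p\le2k\log d$, and $e<4$ gives the second. $\square$

**Theorem 2.** *Every CCP model satisfies*
$$\mathrm{Lip}_\infty(f)\le k\|C\|_\infty\|W\|_\infty\le k\|C\|_\infty\prod_{i=1}^k\|U_i\|_\infty.$$

### 2.2 The NCP model

An NCP model has weights $A_1,\dots,A_k\in\mathbb R^{m\times d}$, a column $S_1\in\mathbb R^{m\times1}$, matrices $S_2,\dots,S_k\in\mathbb R^{m\times m}$, and $C\in\mathbb R^{o\times m}$. It computes
$$x_0=1,\qquad x_i=(A_iz)\circ(S_ix_{i-1}),\qquad f(z)=Cx_k.\tag{NCP}$$
With $B_i=A_i\bullet S_i$, the role of $W$ is played by
$$\Phi:=B_k\,(I_d\otimes B_{k-1})\cdots(I_{d^{k-1}}\otimes B_1)\in\mathbb R^{m\times d^k}.$$
This is the matrix $\Phi$ of Zhu et al. (2022), with the order of the factors and the sizes of the identities written out. Both theorems below are proved in Appendix D.

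**Theorem 3.** *Let $z_1,\dots,z_n\in[-1,1]^d$. Let $\mathcal F^k_{\rm NCP}$ consist of the single-output NCP models with $\|c\|_1\le\mu$ and $\|\Phi\|_\infty\le\lambda$. Then*
$$\mathcal R_Z(\mathcal F^k_{\rm NCP})\le\mu\lambda\sqrt{\frac{e\lceil k\log d\rceil}{n}}\le2\mu\lambda\sqrt{\frac{2k\log d}{n}}.$$

**Theorem 4.** *Every NCP model satisfies*
$$\mathrm{Lip}_\infty(f)\le k\|C\|_\infty\|\Phi\|_\infty\le k\|C\|_\infty\prod_{i=1}^k\|A_i\|_\infty\|S_i\|_\infty.$$

## 3 Comparison of the proofs

We compare the two proofs with their cited lemmas unfolded. Both use Jensen's inequality and bound a maximum by a sum. The table lists what else they need.

| Step | Zhu et al. (2022) | This paper |
|---|---|---|
| Reaching the monomials | Khatri–Rao powers, a mixed product identity, and its extension by induction | Distributive law |
| Handling absolute values | Passage to a two-sided form of Massart's lemma | Nothing, as the power is even |
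| Bounding one signed sum | Factorizing an exponential moment, and Hoeffding's estimate $\cosh t\le e^{t^2/2}$ | Counting pairings |
| Finishing | Minimizing over a real parameter | Substituting $p=\lceil k\log d\rceil$ |
| Extending to NCP | A second product identity, applied recursively | Distributive law, applied recursively |

**Limited independence.** Our proof also assumes less. It never averages more than $2p$ signs together, so Theorems 1 and 3 hold for uniform signs that are only $2p$-wise independent.

The estimate behind Massart's lemma, $\mathbb E\exp(\sum_j\sigma_jv_j)\le\exp(\|v\|_2^2/2)$, can fail for such signs. To see this, let $n\ge2p$ be a power of two, and let $P$ be a uniformly random polynomial of degree less than $2p$ over the field $\mathbb F_n$. Fix a balanced map $\chi:\mathbb F_n\to\{-1,1\}$ with $\chi(0)=1$. By interpolation, the signs $\sigma_j=\chi(P(j))$, $j\in\mathbb F_n$, are uniform and $2p$-wise independent. They all equal $1$ when $P=0$, so
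$$\mathbb E\exp\Big(\sum_j\sigma_j\Big)\ge n^{-2p}e^n>e^{n/2}\qquad\text{for large }n.$$
The count therefore does not contain the exponential estimate in another form.

**Limitations.** The simplification lies in the tools removed. The reduction to monomials, the even-moment method and the pairing count are all known ideas, credited in Appendix B. Our constant improves the published one but is not optimal. A careful use of Massart's lemma gives $\mu\lambda\sqrt{2\log(2d^k)/n}$, which for large $d^k$ is smaller by a factor approaching $\sqrt{e/2}$.

## 4 Conclusion

The complexity bounds for CCP and NCP models follow from multiplying out twice, once in the input coordinates and once in the random signs. The first expansion also yields the Lipschitz bounds. The argument applies to any architecture whose output is a combination of the monomials $z^w$, once the absolute sum of the coefficients is bounded.

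## References

- P. Awasthi, N. Frank and M. Mohri. On the Rademacher complexity of linear hypothesis sets. arXiv:2007.11045, 2020.
- M. Bellare and J. Rompel. Randomness-efficient oblivious sampling. *FOCS*, 1994.
- G. G. Chrysos et al. Π-nets: Deep polynomial neural networks. *CVPR*, 2020.
- G. G. Chrysos et al. Hadamard product in deep learning: Introduction, advances and challenges. arXiv:2504.13112, 2025.
- C. Cortes, M. Mohri and A. Rostamizadeh. New generalization bounds for learning kernels. arXiv:0912.3309, 2009.
- C. Cortes, M. Mohri and A. Rostamizadeh. Generalization bounds for learning kernels. *ICML*, 2010.
- A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability* 2, 1974.
- A. Khintchine. Über dyadische Brüche. *Mathematische Zeitschrift* 18, 1923.
- M. Kloft and G. Blanchard. The local Rademacher complexity of $\ell_p$-norm multiple kernel learning. arXiv:1103.0790, 2011.
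- P. Massart. Some applications of concentration inequalities to statistics. *Annales de la Faculté des Sciences de Toulouse* 9, 245–303, 2000.
- C. Pan and C. Zhang. On the study of sample complexity for polynomial neural networks. arXiv:2207.08896, 2022.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- J. Yang and A. Gittens. Tensor machines for learning target-specific polynomial features. arXiv:1504.01697, 2015.
- Z. Zhu, F. Latorre, G. G. Chrysos and V. Cevher. Controlling the complexity and Lipschitz constant improves polynomial nets. *ICLR*, 2022. arXiv:2202.05068.

## A Appendix overview

Appendix B discusses earlier work. Appendices C and D complete the treatment of the CCP and NCP models. Appendix E covers other norms.

## B Related Work

**Rademacher Complexity:** The original forms of Theorems 1–4 are due to Zhu et al. (2022), and (1) is their linearization written in coordinates. Chrysos et al. (2025) survey these bounds, and we know of no later proof of them. One can shorten the original text by citing the bound for $\ell_1$-constrained linear predictors (Shalev-Shwartz and Ben-David, 2014, Lemma 26.11; Awasthi et al., 2020). That bound is itself proved from the lemma of Massart (2000), so the underlying argument stays the same. Yang and Gittens (2015) treat products of linear forms under Euclidean constraints, and Pan and Zhang (2022) treat polynomial activations.

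**Even moments:** Bounding a signed sum through its even moments goes back to Khintchine (1923), and counting pairings is a standard way to do it. The closest precedent for (2) is the work of Cortes et al. (2009, Theorem 1; 2010) on learning kernels, which also takes a moment of logarithmic order; see also Kloft and Blanchard (2011). To obtain bounds in terms of traces, Cortes et al. use Hölder's inequality with conjugate exponents, compare two families of multinomial coefficients, and re-sum the expansion. Here every term is at most one, so those steps are unnecessary. The use of even moments under limited independence is familiar from Bellare and Rompel (1994), and the polynomial construction in Section 3 follows Joffe (1974).

**Lipschitz constant:** Zhu et al. (2022) bound the Jacobian of each model. We use the standard telescoping of a difference of products.

## C Results for the CCP model

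### C.1 Equality in (1) and the case $d=1$

Let $e_a$ denote the standard basis vectors. The weights $c=\pm\mu e_1$, $U_1=\lambda e_1e_{w_1}^\top$ and $U_i=e_1e_{w_i}^\top$ for $i\ge2$ are admissible, and they give $f(z)=\pm\mu\lambda z^w$. Together with (1), this shows
$$\mathcal R_Z(\mathcal F^k_{\rm CCP})=\frac{\mu\lambda}{n}\,\mathbb EM.$$
Thus (1) loses nothing, and any proof of Theorem 1 has to bound $\mathbb EM$.

For $d=n=1$ and $z_1=1$, the complexity is $\mu\lambda$ while $\log d=0$. This is why $d\ge2$ is needed. When $d=1$, running the proof with $p=1$ gives the valid bound $\mu\lambda/\sqrt n$.

### C.2 Proof of Theorem 2

Let $y,z\in[-1,1]^d$. Change the $k$ factors of $z^w$ into those of $y^w$ one at a time. Each change moves the product by at most $\|z-y\|_\infty$, so
$$|z^w-y^w|\le k\|z-y\|_\infty.\tag{3}$$
Since $f(z)-f(y)$ is $CW$ applied to the vector $(z^w-y^w)_w$, the first bound follows. The second holds because, for every row $r$,
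$$\sum_w|W(r,w)|=\prod_{i=1}^k\sum_a|U_i(r,a)|\le\prod_{i=1}^k\|U_i\|_\infty.\qquad\square$$

## D Results for the NCP model

### D.1 Proof of Theorem 3

Set $\Phi_0=1$ and $\Phi_i=B_i(I_d\otimes\Phi_{i-1})$. Block-diagonal matrices multiply block by block, so $\Phi_k=\Phi$. For $a\in[d]$ and $w\in[d]^{i-1}$, the recursion reads
$$\Phi_i\big(r,(a,w)\big)=A_i(r,a)\sum_sS_i(r,s)\,\Phi_{i-1}(s,w).\tag{4}$$
We claim that $x_i(r)=\sum_{w\in[d]^i}\Phi_i(r,w)z^w$. This holds for $i=0$, where the empty monomial is $1$. If it holds for $i-1$, then
$$x_i(r)=\Big(\sum_aA_i(r,a)z(a)\Big)\Big(\sum_sS_i(r,s)\sum_{w\in[d]^{i-1}}\Phi_{i-1}(s,w)z^w\Big),$$
and multiplying out gives the claim for $i$ by (4).

Hence (1) holds with $\Phi$ in place of $W$. The rest of the proof of Theorem 1 does not involve the model and applies unchanged. $\square$

### D.2 Proof of Theorem 4

By Appendix D.1, $f(z)-f(y)$ is $C\Phi$ applied to $(z^w-y^w)_w$, so (3) gives the first bound. Summing absolute values in (4) over $a$ and $w$ gives
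$$\|\Phi_i\|_\infty\le\|A_i\|_\infty\|S_i\|_\infty\|\Phi_{i-1}\|_\infty.$$
Iterating this inequality gives the second bound. $\square$

## E Results under other norms

### E.1 Rademacher Complexity under the $\ell_2$ norm

**Theorem 5.** *Let $\|z_j\|_2\le1$ for all $j$. The single-output CCP models with $\|c\|_2\le\mu$ and $\|W\|_2\le\lambda$ have empirical Rademacher complexity at most $\mu\lambda/\sqrt n$. The same holds for NCP models with $\Phi$ in place of $W$.*

*Proof.* With $X=(X_w)_w$, the identity in (1) gives $\sum_j\sigma_jf(z_j)=c^\top WX\le\mu\lambda\|X\|_2$, and likewise for $\Phi$. In $\mathbb EX_w^2$ only the lists $(j,j)$ survive, so
$$(\mathbb E\|X\|_2)^2\le\sum_w\mathbb EX_w^2=\sum_j\sum_w(z_j^w)^2=\sum_j\|z_j\|_2^{2k}\le n.\qquad\square$$

This second-moment computation is the one in Zhu et al. (2022), and it is the case $p=1$ of the expansion used for Theorem 1. Their $\ell_2$ statements print the hypothesis $\|z_j\|_\infty\le1$, but their proofs use $\|z_j\|_2\le1$. The printed hypothesis is not enough: for $n=k=m=1$ and $z_1=(1,\dots,1)$, the complexity is $\mu\lambda\sqrt d$.

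### E.2 Lipschitz constant under the $\ell_q$ norm

**Theorem 6.** *For $1\le q\le\infty$ we have $\mathrm{Lip}_q(f)\le kK$, where $K=\|C\|_q\prod_i\|U_i\|_q$ for a CCP model and $K=\|C\|_q\prod_i\|A_i\|_q\|S_i\|_q$ for an NCP model.*

*Proof.* Let $T(y_1,\dots,y_k)$ be the output when $U_i$, or $A_i$, is applied to its own input $y_i$. Then $T$ is linear in each argument, and $f(z)=T(z,\dots,z)$. The inequality $\|u\circ v\|_q\le\|u\|_q\|v\|_q$ gives $\|T(y_1,\dots,y_k)\|_q\le K\prod_i\|y_i\|_q$. Finally,
$$f(z)-f(y)=\sum_{i=1}^kT(\underbrace{y,\dots,y}_{i-1},\,z-y,\,z,\dots,z).$$
For $y$ and $z$ in the unit ball, each of the $k$ terms has norm at most $K\|z-y\|_q$. $\square$
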